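# For Almost Every Pair of Separately Encrypted Sources, Secrecy Is Cheap Only if the Receiver Waits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an eavesdropper is judged by the distortion of her estimate, a key of negligible length can fully protect a single memoryless source. We study two correlated memoryless sources that are encrypted and decoded separately, while the eavesdropper hears both links. For a class of finite-alphabet sources containing almost every joint distribution, we determine the exact tradeoff among the number of keys (constant or subexponential), the average decoding delay, and the eavesdropper's distortion. It is optimal to secretly reorder short blocks and apply whatever symmetries the source has. For almost every source, a zero-delay code with subexponentially many keys leaves the eavesdropper with vanishing distortion. At any finite delay, maximal distortion (when it is nonzero) requires a key rate bounded away from zero for these sources.

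## I. Introduction

In Shannon's cipher system [1], perfect secrecy takes a key as long as the message. Yamamoto [2] proposed measuring secrecy by the distortion of the adversary's best reconstruction. Schieler and Cuff [3] showed that under this measure any unbounded number of keys forces maximal distortion, and they asked for the tradeoff between distortion and a fixed number of keys. Short keys work because every wrong key decrypts the message to a plausible decoy, which is also the principle of honey encryption [6].

Side information can destroy such secrecy [4]. A network may supply that side information itself: when two sensors encrypt correlated data, the decoys on one link can be checked against those on the other. We ask how much cheap secrecy survives when nothing is disclosed and both links are encrypted.

We answer this for a class of sources that we call regular. It contains almost every joint distribution, and every binary pair that is neither independent nor perfectly correlated. Theorem 1 gives the tradeoff among key size, average delay and distortion in single-letter form. Its converse covers randomized encoders, unlimited message rates and any key of zero rate. For almost every source, the conclusion of [3] survives with unbounded delay and fails with bounded delay. The reason is Theorem 2: up to a vanishing fraction of symbols, the only decoys that separate encoders can create are reorderings of the true sequence, combined with symmetries of the source.

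The optimal codes are classical transposition ciphers [1]; see also [9] and the cyclic shifts in [4]. The contribution here is the converse. Tsai et al. [5] studied short keys under squared error, with several encoders but independent sources. Separate encryption of correlated sources [7] and zero-delay encryption [8] have been studied at positive key rates under other secrecy criteria. The closest relatives of Theorem 2 are the spectral and junta theorems for secure non-interactive simulation [10]–[12]. Those assume small error in total variation, whereas we must tolerate $o(n)$ bits of slack, under which the total variation can tend to one. Matveev and Portegies [13] studied equivalence of correlated sources up to such slack.

## II. Problem Statement

The source $S^n$ consists of i.i.d. pairs $S_i=(X_i,Y_i)$ with distribution $P$ on a finite set $\mathcal S=\mathcal X\times\mathcal Y$. Both marginals have full support. One encoder sees $X^n$ and another sees $Y^n$. They share with the receiver, Bob, a key $K$ that is independent of the source. Each encoder also has its own independent randomness. Eve knows the code and hears all messages.

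**Definition 1.** An $(n,k,\Delta)$ code consists of the following.

- A distribution for $K$ on at most $k$ values.
- Two encoders. At time $t$ the first sends $M_{1,t}$, a function of $X^t$, $K$ and its randomness. The second sends $M_{2,t}$, formed likewise from $Y^t$. The message alphabets are arbitrary finite sets.
- Fixed integer delays $0\le\Delta_t\le n-t$ with $\frac1n\sum_t\Delta_t\le\Delta$.
- Decoders that produce $\hat X_t$ from $(M_1^{t+\Delta_t},K)$ and $\hat Y_t$ from $(M_2^{t+\Delta_t},K)$.

Thus each source is decoded from its own link. The value $\Delta=\infty$ permits arbitrary block codes.

Let $d:\mathcal S\times\mathcal Z\to[0,\infty)$ be a bounded distortion measure such that every $s$ has some $z$ with $d(s,z)=0$. For a distribution $Q$ on $\mathcal S$, put
$$\Phi(Q)=\inf_z\sum_sQ(s)\,d(s,z),\qquad D_{\max}=\Phi(P).$$
The function $\Phi$ is concave and Lipschitz, and it vanishes at point masses. With $M=(M_1^n,M_2^n)$, the least distortion available to Eve is
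$$D_{\rm Eve}=\frac1n\sum_{i=1}^n\mathbb E\,\Phi(P_{S_i|M}).$$

**Definition 2.** The distortion $D$ is achievable under $(k(n),\Delta)$ if some sequence of $(n,k(n),\Delta)$ codes satisfies
$$\frac1n\sum_{t=1}^n\mathbb P[(\hat X_t,\hat Y_t)\ne S_t]\to0 \tag{1}$$
and $\liminf_n D_{\rm Eve}\ge D$.

To describe our sources, let $W(\tilde x|x)=\sum_yP(y|x)P(\tilde x|y)$. This kernel is self-adjoint and positive semidefinite on $L^2(P_X)$. Its largest eigenvalue on mean-zero functions is $\rho^2$, where $\rho$ is the maximal correlation of $X$ and $Y$. Collect an orthonormal basis of the corresponding mean-zero eigenfunctions into $f:\mathcal X\to\mathbb R^r$. Then $f(X)$ has mean zero and identity covariance. Write $p_y=P_{X|Y=y}$.

**Definition 3.** The source is *regular* if

(a) $0<\rho<1$;

(b) the maps $x\mapsto f(x)$ and $y\mapsto p_y$ are one-to-one;

(c) there is no subspace $0\ne E\subsetneq\mathbb R^r$ for which the projections of $f(X)$ on $E$ and $E^\perp$ are independent.

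Condition (c) is empty when $r=1$, so every binary pair with $0<\rho<1$ is regular. So is a uniform input and its output through a $q$-ary symmetric channel with $0<\rho<1$. In that case $r=q-1$, and a splitting into dimensions $r_1$ and $r_2$ would need at least $(r_1+1)(r_2+1)>q$ points.

Let $\Gamma$ be the group of *symmetries*: pairs $\gamma=(\alpha,\beta)$ of permutations of $\mathcal X$ and $\mathcal Y$ that preserve $P$. We call the source *generic* if it is regular and $\Gamma$ is trivial.

On any alphabets with at least two letters each, Lebesgue-almost every source is generic. To see this, fix marginals whose probabilities are distinct, so that $\Gamma$ is trivial. Positive $P$ have $\rho<1$, and their matrices $(P-P_XP_Y)/\sqrt{P_XP_Y}$ fill an open set of linear maps from $(\sqrt{P_Y})^\perp$ to $(\sqrt{P_X})^\perp$. On these maps Lebesgue measure is equivalent to standard Gaussian measure. Under the latter, the top singular value is almost surely simple and positive, and its singular direction is uniformly distributed. Each equality $f(x)=f(\tilde x)$ or $p_y=p_{\tilde y}$ is a proper linear condition, so it has probability zero.

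## III. Main Result

A *pattern* is a list $(c_a,\gamma_a)_{a=1}^k$ with $c_a\in\{1,\dots,k\}$ and $\gamma_a\in\Gamma$. Let $|c|$ be the number of distinct values among the $c_a$, and let $\delta_s$ be the point mass at $s$. Define
$$D(k,\Delta)=\max\ \mathbb E\,\Phi\Big(\sum_{a=1}^k w_a\,\delta_{\gamma_a(S_{c_a})}\Big). \tag{2}$$
Here $S_1,\dots,S_k$ are i.i.d. with law $P$. The maximum is over probability vectors $w$ and over random patterns, independent of $S^k$, that satisfy
$$\mathbb E|c|\le2\Delta+1. \tag{3}$$
The value is nondecreasing in $k$, and we write $D(\infty,\Delta)$ for its limit.

**Theorem 1.** *Let the source be regular and let $0\le\Delta\le\infty$.*

1. *If $k(n)=k$, then $D$ is achievable if and only if $D\le D(k,\Delta)$.*
2. *If $k(n)\to\infty$ and $\log k(n)=o(n)$, then $D$ is achievable if and only if $D\le D(\infty,\Delta)$.*

*The converse bounds also hold along any infinite set of blocklengths.*

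For generic sources the formula simplifies. Let
$$D_m=\mathbb E\Big[\inf_z\frac1m\sum_{j=1}^md(S_j,z)\Big],$$
and let $p_{\min}$ be the smallest nonzero value of $P$.

**Corollary 1.** *Let the source be generic.*

1. *If $\Delta\ge(k-1)/2$, then $D(k,\Delta)=D_k$, attained by a uniform key. In particular $D(\infty,\infty)=D_{\max}$.*
2. *Let $d(s,z)=|\varphi(s)-z|^2$, with $z$ ranging over the convex hull of the vectors $\varphi(s)$. If $2\Delta$ is an integer, then*
$$D(k,\Delta)=\Big(1-\frac1{\min\{k,\,2\Delta+1\}}\Big)D_{\max}.$$
3. *For every distortion measure and finite $\Delta$, we have $D(\infty,\Delta)\le(1-p_{\min}^{2\Delta})D_{\max}$. In particular $D(\infty,0)=0$.*

*Proof.* A pattern with $|c|=m$ contributes $\mathbb E\,\Phi(\sum_{j\le m}v_j\delta_{S_j})$ for some probability vector $v$. This is concave and symmetric in $v$, so the uniform vector maximizes it and gives $D_m$. The same argument shows that $D_m$ is nondecreasing, and $D_m\to D_{\max}$ by the law of large numbers. This proves part 1.

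For squared error, $D_m=(1-1/m)D_{\max}$. This is concave in $m$, so part 2 follows from (3) and Jensen's inequality.

For part 3, fix $z$ and use $\Phi(Q)\le\sum_sQ(s)d(s,z)$. When all $m$ samples equal $s$, the left side is $0$ and the right side is $d(s,z)$. Hence
$$D_m\le\sum_s\big(P(s)-P(s)^m\big)d(s,z)\le(1-p_{\min}^{m-1})\,\mathbb E\,d(S,z).$$
Take the infimum over $z$ and apply Jensen's inequality again. ∎

For a single source, every positive key rate gives maximal distortion [3]. The next corollary shows that this fails here.

**Corollary 2.** *Let the source be generic, $D_{\max}>0$ and $\Delta<\infty$. There are $R_0>0$ and $D<D_{\max}$ such that $D$ is not achievable under $k(n)=\lfloor2^{nR_0}\rfloor$.*

*Proof.* By Corollary 1 we can choose $D(\infty,\Delta)<D'<D<D_{\max}$. Suppose $D$ is achievable at every positive rate. Then for each $j$ there is a code of length $n_j>n_{j-1}$ with at most $2^{n_j/j}$ keys, error rate at most $1/j$, and $D_{\rm Eve}\ge D'$. These codes contradict the converse of Theorem 1. ∎

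Correlation is what causes the loss. If $X$ and $Y$ are independent, each encoder can send each symbol at once, in slot $K$ among $k-1$ privately drawn dummies. This attains $D_k$ with no delay. Yet almost every small perturbation of such a source has $D(\infty,0)=0$.

Here is the intuition. Eve tries each key on both messages and discards it if the two decryptions are not jointly typical. The encoders must therefore create correctly correlated decoys without seeing each other's data. One way is to reorder the true pairs. With three keys, a block $(C_0,C_1,C_2)$ of transmitted pairs can decrypt to
$$(C_0,C_1,C_2),\qquad(C_1,C_2,C_0),\qquad(C_2,C_0,C_1).$$
The average delay is one, and Eve's squared error is $\frac23D_{\max}$. For a generic source, no code with that delay and a zero-rate key does better.

The next theorem says that there is essentially no other way. A *shuffle* is a map $\sigma$ of the form $(\sigma s^n)_i=\gamma_i(s_{\pi(i)})$, where $\pi$ is a permutation and each $\gamma_i\in\Gamma$. For random sequences of length $n$, the symbol $\approx$ means that their expected Hamming distance is $o(n)$.

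**Theorem 2.** *Let $P$ be regular. For each $n$ in an infinite set, let $S^n=(X^n,Y^n)$ and $S'^n=(X'^n,Y'^n)$ be jointly distributed, each i.i.d. with law $P$. Suppose that*
$$I(X^n,X'^n;\,Y^n,Y'^n)\le nI(X;Y)+o(n). \tag{4}$$
*Then there are random shuffles $\sigma$ with $I(\sigma;S^n,S'^n)=o(n)$ and $S'^n\approx\sigma S^n$.*

Any two sequences of the same type differ by a permutation. The content of the theorem is that the permutation can be chosen almost independently of the data.

## IV. Proof of Theorem 2

Logarithms are natural and $\|\cdot\|$ is the Frobenius norm. Put $A=(X^n,X'^n)$ and $B=(Y^n,Y'^n)$. Since $I(A;B)\ge I(X^n;Y^n)+I(B;X'^n|X^n)$, hypothesis (4) and symmetry give
$$I(B;X'^n|X^n),\quad I(B;X^n|X'^n),\quad I(A;Y'^n|Y^n),\quad I(A;Y^n|Y'^n)\ =\ o(n). \tag{5}$$

We need five lemmas. The first two are known.

**Lemma 1** (Marton [14]). *If $Q$ is a product distribution on sequences of length $n$ over a finite alphabet and $Q'$ is arbitrary, they have a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q'\|Q)}$.*

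Suppose $S^n$ is i.i.d. and $I(U;S^n)=o(n)$. Applying Lemma 1 for each value of $U$ gives a sequence $\bar S^n\approx S^n$ that has the same law and is independent of $U$. We call it a *clean copy*.

**Lemma 2** ([15], [16]). *Let a bounded random vector $\theta$ be observed through $\sqrt{s_a}\,\theta_a+N_a$, with $s_a>0$ and independent standard Gaussian noises $N_a$. Let $I$ be the mutual information and $\Sigma$ the posterior covariance matrix of $\theta$. Then*
$$\frac{\partial I}{\partial s_a}=\frac12\,\mathbb E\,\Sigma_{aa},\qquad\frac{\partial^2I}{\partial s_a\partial s_b}=-\frac12\,\mathbb E\big[(\Sigma_{ab})^2\big].$$

Let $G_s$ be the channel $x\mapsto\sqrt s\,f(x)+N$, where $N$ is standard Gaussian in $\mathbb R^r$, and let $\iota(s)=I(X;G_s(X))$. A channel applied to a sequence acts memorylessly, with fresh noise. The next lemma says that observing $X'^n$ through $G_t$ is as good as observing $X^n$.

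**Lemma 3.** *For all $s,t>0$,*
$$\psi_n(s,t):=\tfrac1nI\big(A;G_s(X^n),G_t(X'^n)\big)\to\iota(s+t).$$

*Proof.* An *observation* is the output of a channel with input $A$. Write $V_1\equiv V_2$ if
$$\sup_V\big|I(A;V_1|V)-I(A;V_2|V)\big|=o(n),$$
where $V$ ranges over observations that are conditionally independent of $V_1,V_2$ given $A$. It suffices to prove $G_t(X^n)\equiv G_t(X'^n)$ and take $V=G_s(X^n)$.

We first show that for each fixed $\ell$, the $\ell$-step kernel $W^\ell$ satisfies
$$W^\ell(X^n)\equiv W^\ell(X'^n). \tag{6}$$
Form a Markov chain $C_0=A,\ C_1,\dots,C_{2\ell}$ whose consecutive pairs have alternately the law of $(A,B)$ and of $(B,A)$. Let $T_j$ and $T_j'$ be the unprimed and primed halves of $C_j$. By the Markov property and (5),
$$I(A;T'_{2\ell}|T_{2\ell},V)\le I(A;T'_{2\ell}|T_{2\ell})\le I(C_{2\ell-1};T'_{2\ell}|T_{2\ell})=o(n).$$
Thus $C_{2\ell}\equiv T_{2\ell}$.

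The law of $T_j$ given $T_{j-1}$ is exactly the memoryless channel $P_{Y|X}$ or $P_{X|Y}$. Compare the law of $(T_1,\dots,T_{2\ell})$ given $A$ with the chain of these channels started at $X^n$. The expected divergence is
$$\sum_jI(T_j;A,T_1,\dots,T_{j-2}\,|\,T_{j-1})\le\sum_jI(T_j;T'_{j-1}|T_{j-1})=o(n),$$
again by the Markov property and (5). By data processing and Lemma 1, we can couple $T_{2\ell}$ with $W^\ell(X^n)$, given $A$, so that $T_{2\ell}\approx W^\ell(X^n)$. By Fano's inequality each then has entropy $o(n)$ given the other, so $T_{2\ell}\equiv W^\ell(X^n)$. The same argument for the primed halves gives $C_{2\ell}\equiv W^\ell(X'^n)$. This proves (6).

We now pass to the Gaussian channel by Le Cam's local asymptotic normality argument. Let $\eta=\rho^{2\ell}$, which is positive and tends to zero as $\ell\to\infty$ by (a). The spectral decomposition of $W$ gives
$$W^\ell(u|x)=P_X(u)\big(1+\eta\,\kappa_\ell(x,u)\big),$$
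where $\kappa_\ell(x,u)\to\langle f(x),f(u)\rangle$ and $\sum_uP_X(u)\kappa_\ell(x,u)=0$.

Let $H_\ell$ be the channel consisting of $m=\lfloor t/\eta^2\rfloor$ independent uses of $W^\ell$ on the same input. Exchanging the uses one at a time, (6) gives $H_\ell(X^n)\equiv H_\ell(X'^n)$ for fixed $\ell$.

Up to a common additive term, the log-likelihoods of $H_\ell$ at an output $(u_1,\dots,u_m)$ are $\Lambda_x=\sum_j\log(1+\eta\kappa_\ell(x,u_j))$. Expand the logarithm to second order and apply the central limit theorem. Under input $x_0$, the vector $\Lambda$ converges in law to a Gaussian vector with
$$\mathbb E\Lambda_x=t\langle f(x),f(x_0)\rangle-\tfrac t2|f(x)|^2,\qquad\mathrm{Cov}(\Lambda_x,\Lambda_{\tilde x})=t\langle f(x),f(\tilde x)\rangle.$$
This is the law of the log-likelihoods of $G_t$ relative to pure noise.

The posterior entropy is a bounded continuous function of the prior and $\Lambda$, and the set of priors is compact. So the mutual informations of $H_\ell$ and $G_t$ differ by at most some $\varepsilon_\ell\to0$, uniformly in the prior. Replacing $H_\ell$ by $G_t$ in one coordinate, conditionally on $V$ and all other outputs, therefore changes the information about $A$ by at most $\varepsilon_\ell$. Hence
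$$\sup_V\big|I(A;G_t(X^n)|V)-I(A;G_t(X'^n)|V)\big|\le2n\varepsilon_\ell+o(n).$$
Let $n\to\infty$ and then $\ell\to\infty$. ∎

Let $\xi=(f(X_i))_{i\le n}$ and $\xi'=(f(X_i'))_{i\le n}$, viewed as vectors in $\mathbb R^{rn}$. We next show that they are related linearly. The use of a weak Gaussian observation to control covariances comes from stochastic localization [17].

**Lemma 4.** *There are a random variable $U$ with $I(U;A,B)=o(n)$ and an orthogonal matrix $O=O(U)$ such that $\mathbb E|\xi'-O\xi|^2=o(n)$.*

*Proof.* Draw $(s,t)$ independently of everything else from a smooth density compactly supported in $(0,\tau)^2$. Let $U=(s,t,G_s(X^n),G_t(X'^n))$. By Lemma 2, $I(U;A,B)=I(U;A)\le r\tau n$.

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of $\xi$ and $\xi'$ given $U$, and let $\Sigma_\times$ be their cross-covariance. For fixed $(s,t)$, Lemma 2 gives
$$2n\,\partial_s\psi_n=\mathbb E\operatorname{tr}\Sigma_1,\qquad-2n\,\partial_s^2\psi_n=\mathbb E\|\Sigma_1\|^2,\qquad-2n\,\partial_s\partial_t\psi_n=\mathbb E\|\Sigma_\times\|^2,$$
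and similarly for $\Sigma_2$.

Average over $(s,t)$ and integrate by parts. Since $\psi_n$ is uniformly bounded, Lemma 3 shows that the averaged first derivatives converge to $\mathbb E\,\iota'(s+t)$ and all averaged second derivatives converge to $\mathbb E\,\iota''(s+t)$. Since $f(X)$ has identity covariance, Lemma 2 also gives $2\iota'(s)\to r$ and $-2\iota''(s)\to r$ as $s\to0$. Letting $\tau\to0$ slowly enough with $n$, we obtain $I(U;A,B)=o(n)$ and
$$\mathbb E\operatorname{tr}\Sigma_1,\ \ \mathbb E\operatorname{tr}\Sigma_2,\ \ \mathbb E\|\Sigma_1\|^2,\ \ \mathbb E\|\Sigma_2\|^2,\ \ \mathbb E\|\Sigma_\times\|^2\ =\ rn+o(n). \tag{7}$$
Expanding the square shows that $\mathbb E\|\Sigma_j-\mathrm{Id}\|^2=o(n)$ for $j=1,2$. Since $\mathbb E|\xi|^2=\mathbb E|\xi'|^2=rn$, the conditional means of $\xi$ and $\xi'$ have mean square $o(n)$.

Take a singular value decomposition $\Sigma_\times=\sum_a\lambda_au_av_a^{\mathsf T}$ and set $O=\sum_av_au_a^{\mathsf T}$. A covariance is at most the average of the two variances, so $\lambda_a\le1+e_a$, where
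$$e_a=\tfrac12u_a^{\mathsf T}(\Sigma_1-\mathrm{Id})u_a+\tfrac12v_a^{\mathsf T}(\Sigma_2-\mathrm{Id})v_a,\qquad\mathbb E\sum_ae_a^2=o(n).$$
Thus $\lambda_a\ge\lambda_a^2-\lambda_ae_a$. By (7) and the Cauchy–Schwarz inequality, $\mathbb E\sum_a\lambda_a\ge rn-o(n)$. Finally,
$$\mathbb E|\xi'-O\xi|^2=\mathbb E\Big[\operatorname{tr}\Sigma_1+\operatorname{tr}\Sigma_2-2\sum_a\lambda_a\Big]+o(n)=o(n).\qquad∎$$

The last lemma is an approximate form, uniform in the dimension, of the Darmois–Skitovich principle that a rotation cannot mix independent non-Gaussian variables and keep them independent [18].

**Lemma 5.** *There are a permutation $\pi$ of the positions and permutations $\alpha_i$ of $\mathcal X$, all determined by $U$, such that $X'^n\approx(\alpha_i(X_{\pi(i)}))_{i\le n}$.*

*Proof.* Replace $X^n$ and $X'^n$ by clean copies. This preserves the estimate of Lemma 4, because $O$ is an isometry, and it does not affect the conclusion. Each sequence is now i.i.d. given $U$.

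Let $\mu(z)=\mathbb E[f(X)\,|\,f(X)+N=z]$, and let $e$ be the mean square error of this estimator. The function $\mu$ is bounded and smooth. Its Jacobian $J(z)$ is the posterior covariance, which is bounded and positive definite. We apply $\mu$ to vectors in $\mathbb R^{rn}$ block by block.

Take a fresh standard Gaussian $N\in\mathbb R^{rn}$, and put $\zeta=\xi+N$ and $\zeta'=\xi'+ON$. Then $\mu(\zeta')=\mathbb E[\xi'|\zeta',U]$, with mean square error $ne$. The competing estimator $O\mu(O^{\mathsf T}\zeta')$ has error $ne+o(n)$, because $\mu$ is Lipschitz and $\mathbb E|\xi'-O\xi|^2=o(n)$. By the orthogonality principle, the two estimators are at mean square distance $o(n)$. Using the Lipschitz property once more,
$$\mathbb E|\mu(O\zeta)-O\mu(\zeta)|^2=o(n). \tag{8}$$

Split $O$ into $r\times r$ blocks $O_{ij}$, so that $\sum_jO_{ij}O_{ij}^{\mathsf T}=\mathrm{Id}$. Define the *defect* of row $i$ as
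$$\mathbb E\Big[\Big|\mu\Big(\sum_jO_{ij}\zeta_j\Big)-\sum_jO_{ij}\mu(\zeta_j)\Big|^2+\Big|\xi_i'-\sum_jO_{ij}\xi_j\Big|^2\ \Big|\ U\Big].$$
By (8) and Lemma 4, its average over $i$ and $U$ tends to zero.

Consider any sequence of rows whose defects tend to zero. Relabel the columns so that $O_{i1}$ has the largest norm, and pass to a subsequence along which $O_{i1}\to R$. We claim that $R$ is orthogonal and preserves the law of $f(X)$.

If $R=0$, then $\sum_jO_{ij}\xi_j$ tends in law to a standard Gaussian by Lindeberg's theorem. It also tends in law to $f(X)$, which has finite support. Hence $R\ne0$.

The sums $\sum_{j>1}O_{ij}\zeta_j$ and $\sum_{j>1}O_{ij}\mu(\zeta_j)$ have independent centered terms, and so have bounded second moments. Along a further subsequence they converge jointly in law to a pair $(V,V')$, independent of $\zeta_1$, such that
$$\mu(R\zeta_1+V)=R\mu(\zeta_1)+V'\quad\text{almost surely.}$$
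Since $\zeta_1$ has a positive density, we may differentiate in $\zeta_1$ to get
$$J(Rz+v)\,R=R\,J(z)\qquad\text{for all }z\in\mathbb R^r,\ v\in\operatorname{supp}V. \tag{9}$$

By (9), the subspace $E=\ker R$ is invariant under every $J(z)$. Now $J$ is the Hessian of
$$F(z)=\log\mathbb E\exp\big(\langle z,f(X)\rangle-|f(X)|^2/2\big).$$
So $F$ is the sum of a function on $E$ and a function on $E^\perp$. Hence the law of $f(X)$, weighted by $e^{-|f(X)|^2/2}$, is a product over these subspaces. The weight factorizes, so the unweighted law is a product too. By (c), $E=0$ and $R$ is invertible.

Taking $z=0$ in (9) now shows that $J$ is constant on $\operatorname{supp}V$. The variable $V$ has an independent Gaussian summand with covariance $\mathrm{Id}-RR^{\mathsf T}$. If this matrix were nonzero, $\operatorname{supp}V$ would contain a line. Along that line $J$ would be constant and positive definite, making $\mu$ unbounded. Hence $R$ is orthogonal. It follows that $\sum_{j>1}\|O_{ij}\|^2\to0$, so $Rf(X)$ has the law of $f(X)$. This proves the claim.

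By the claim and Markov's inequality, all but an expected $o(n)$ rows $i$ have a column $\pi(i)$ and an orthogonal matrix $R_i$, preserving the law of $f(X)$, with
$$\|O_{i\pi(i)}-R_i\|=o(1),\qquad\mathbb E\big[|\xi'_i-R_i\xi_{\pi(i)}|^2\,\big|\,U\big]=o(1).$$
By (b), $R_i$ induces a permutation $\alpha_i$ of $\mathcal X$, and $X_i'=\alpha_i(X_{\pi(i)})$ with conditional probability $1-o(1)$. No column serves two such rows, because $\sum_i\|O_{ij}\|^2=r$. Complete $\pi$ to a permutation and choose the remaining $\alpha_i$ arbitrarily. ∎

*Proof of Theorem 2.* It remains to show that $Y'^n$ follows the same permutation. By (5) and Lemma 4,
$$\sum_jI(X_j;B,U|Y_j)\le I(X^n;B,U|Y^n)\le I(A;Y'^n|Y^n)+I(U;A,B)=o(n),$$
and the same holds for the primed sequences.

Let $T$ be an independent uniform position. By Pinsker's inequality, the laws of $X_{\pi(T)}$ and $X'_T$ given $(B,U,T)$ are within $o(1)$ of $p_{Y_{\pi(T)}}$ and $p_{Y'_T}$, in expected total variation. By Lemma 5, the image of $p_{Y_{\pi(T)}}$ under $\alpha_T$ is then within $o(1)$ of $p_{Y'_T}$ in the same sense. These distributions come from a fixed finite set, so they are equal with probability tending to one.

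For a permutation $\alpha$, let $\beta_\alpha(y)$ be the letter $y'$ such that $p_{y'}$ is the image of $p_y$ under $\alpha$. By (b) there is at most one such letter; if there is none, choose arbitrarily. With $\gamma_i=(\alpha_i,\beta_{\alpha_i})$, we have $S'_T=\gamma_T(S_{\pi(T)})$ with probability tending to one.

Finally, $\sum_jI(S_j;U)$ and $\sum_jI(S_j';U)$ are $o(n)$. So given $(U,T)$, both $S_{\pi(T)}$ and $S'_T$ have laws within $o(1)$ of $P$ on average. There are finitely many possible maps $\gamma_T$, so with probability tending to one $\gamma_T$ preserves $P$ exactly. Its second component is then onto, and $\gamma_T\in\Gamma$. Replace every $\gamma_i\notin\Gamma$ by the identity. The resulting shuffle is a function of $U$ and has both required properties. ∎

## V. Proof of Theorem 1

### Converse

Consider codes satisfying (1) with $\log k(n)=o(n)$, along any infinite set of blocklengths. Let $k=\sup_nk(n)$, possibly infinite, and fix an integer $L$.

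Put $(K^{(0)},S^{(0)})=(K,S^n)$. Given $M$, draw $L$ further independent samples $(K^{(a)},S^{(a)})$ from the posterior of $(K,S^n)$. Each triple $(K^{(a)},S^{(a)},M)$ has the law of $(K,S^n,M)$. In particular, each $S^{(a)}$ is i.i.d. with law $P$.

*The samples are shuffles of the source.* Fix $a\ge1$, and let $A=(X^{(0)},X^{(a)})$ and $B=(Y^{(0)},Y^{(a)})$. By (1) and Fano's inequality,
$$H(A|M_1^n)\le2H(K)+2H(X^n|M_1^n,K)=o(n),$$
and likewise $H(B|M_2^n)=o(n)$. Given $K$, we have the Markov chain $M_1^n-X^n-Y^n-M_2^n$. Hence
$$I(A;B)\le I(M_1^n;M_2^n)+o(n)\le H(K)+nI(X;Y)+o(n),$$
which is (4). Theorem 2 gives a shuffle $\sigma_a=(\pi_a,(\gamma_{a,i})_i)$ with $S^{(a)}\approx\sigma_aS^{(0)}$.

Generate each $\sigma_a$ from $(S^{(0)},S^{(a)})$ with independent randomness. Let $U$ consist of the $L$ shuffles and the $L+1$ keys. Then
$$I(U;M,S^{(0)},\dots,S^{(L)})\le(L+1)H(K)+\sum_aI(\sigma_a;S^{(0)},S^{(a)})=o(n). \tag{10}$$

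*The shuffles respect the delays.* For each sample $b$, the symbol $X_t^{(b)}$ is independent of $F_{t-1}=(X_1^{(b)},\dots,X_{t-1}^{(b)},M_1^{t-1})$. By (10),
$$\sum_tI(X^{(b)}_t;U,M_1^{t-1})\le\sum_tI(X^{(b)}_t;U|F_{t-1})\le I(U;F_n)=o(n).$$
Suppose $X_t^{(b)}$ is guessed from $(U,M_1^{t-1})$ at each time in a set $\mathcal T$ determined by $U$. By Pinsker's inequality, the expected number of errors is at least
$$\big(1-\max_xP_X(x)\big)\,\mathbb E|\mathcal T|-o(n). \tag{11}$$

Call an ordered pair $(i,j)$ *close* if $j\le i+\Delta_i$ and $i\le j+\Delta_j$. The number of close pairs is at most
$$n+2\sum_t\Delta_t\le n(2\Delta+1). \tag{12}$$

Let $j=\pi_a(i)$. If $j>i+\Delta_i$, guess $X_j^{(0)}$ by decoding position $i$ with the key $K^{(a)}$ and undoing $\gamma_{a,i}$. This uses only $(U,M_1^{j-1})$. If $i>j+\Delta_j$, guess $X_i^{(a)}$ by decoding position $j$ with $K^{(0)}$ and applying $\gamma_{a,i}$. This uses only $(U,M_1^{i-1})$.

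By (1) and $S^{(a)}\approx\sigma_aS^{(0)}$, these guesses make an expected $o(n)$ errors. So by (11), the pair $(i,\pi_a(i))$ is close for all but an expected $o(n)$ positions. Put $c_{a,i}=\pi_a(i)$ when the pair is close, and $c_{a,i}=i$ otherwise. Every pair $(i,c_{a,i})$ is then close.

By (10), $S^{(0)}$ has a clean copy $\bar S^n$. Shuffles preserve Hamming distance, so
$$S^{(a)}\approx\big(\gamma_{a,i}(\bar S_{c_{a,i}})\big)_{i\le n}. \tag{13}$$

*Eve's distortion.* The empirical distribution of $S_i^{(1)},\dots,S_i^{(L)}$ is within $\sqrt{|\mathcal S|/L}$ of $P_{S_i|M}$ in expected $\ell_1$ distance. Samples with the same key have the same decoder output, so by (1) they differ in an expected $o(n)$ positions.

For each key that occurs among samples $1,\dots,L$, keep the first sample $a$ with that key. Let $w_a$ be the fraction of the $L$ samples that share this key. At most $\min\{k,L\}$ samples are kept. By (13) and the Lipschitz property of $\Phi$,
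$$D_{\rm Eve}\le\mathbb E\Big[\frac1n\sum_{i=1}^n\Phi\Big(\sum_{a\text{ kept}}w_a\,\delta_{\gamma_{a,i}(\bar S_{c_{a,i}})}\Big)\Big]+\|d\|_\infty\sqrt{|\mathcal S|/L}+o(1).$$

Condition on $U$. The weights are now fixed and $\bar S^n$ is i.i.d. A uniformly chosen position $i$ defines a random pattern, after its distinct indices are relabeled. By (12), this pattern satisfies (3). The first term is therefore at most $D(k,\Delta)$. Letting $n\to\infty$ and then $L\to\infty$ gives $\limsup D_{\rm Eve}\le D(k,\Delta)$.

### Achievability

Let $k$ be finite. Take a maximizer in (2), and give the key the distribution $w$.

Consider a pattern with $|c|=m$, relabeled so that the $c_a$ lie in $\mathbb Z_m$. On a block of $m$ consecutive positions, also labeled by $\mathbb Z_m$, define
$$C_{i+c_K}=\gamma_K^{-1}(S_i),\qquad i\in\mathbb Z_m.$$
Each encoder can compute its own component of these pairs, and sends it when the block ends. Bob then decodes without error. The average delay within the block is $(m-1)/2$.

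If the pattern has probability $\lambda$, use it on $\lfloor\lambda n/m\rfloor$ blocks. Send the $O(1)$ remaining symbols immediately and in the clear. By (3), the average delay is at most $\Delta$.

For every value of the key, the transmitted pairs are i.i.d. with law $P$. They are therefore independent of $K$, and Eve's posterior for $S_i$ is $\sum_aw_a\delta_{\gamma_a(C_{i+c_a})}$. Thus $D_{\rm Eve}\to D(k,\Delta)$. When $k(n)\to\infty$, use these codes with $k\le k(n)$ growing slowly enough, which attains $D(\infty,\Delta)$. ∎

When $\Delta=\infty$, the two ciphertexts can be compressed to any rates above $H(X)$ and $H(Y)$, which cannot help Eve. The optimum then costs nothing in communication rate.

For generic sources the theorem also holds when $Y$ is a tuple whose components are held by different encoders. Merging those encoders can only help them, and the optimal code uses nothing but a common reordering.

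## VI. Conclusion

When regular correlated sources are encrypted separately with a key of zero rate, their correlation forces every decoy to be close to a shuffle of the truth. This determines the tradeoff among key size, average delay and distortion. For almost every source, a code with average delay $\Delta$ can hide a symbol among at most $2\Delta+1$ source symbols on average, so maximal distortion must be paid for with unbounded delay or with a positive key rate. We have not determined the tradeoff at positive key rates, for sources that are not regular, or for a receiver that decodes the two links jointly.
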